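\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Cp}{\mathcal{C}_\pi}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof:} }{\hfill{\bf Q.E.D.}\par\medskip}

\title{\bf On the Equivalence of Likelihood and Least Squares\\ Variance Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when a penalized Gaussian likelihood problem for a sequence of variances, or of $n\times n$ covariance matrices, is equivalent to a penalized least squares problem. Wahlberg, Rojas and Annergren proved such an equivalence for scalar data and the total variation penalty. Our main contribution is a formula for \emph{all} pairs of locally Lipschitz penalties with this property, in every dimension, together with an exact criterion for convexity. For $n=1$ the penalties are integrals of set functions over the level sets of the variances. For $n\ge3$ they are such integrals of the eigenvalues, plus a linear term. For $n=2$ there is an additional infinite-dimensional family. It follows that no non-zero convex segmentation penalty has a least squares counterpart when $n\geq2$, while a non-convex eigenvalue filter has one and can be computed exactly. We also show that no weighting of the least squares cost restores the equivalence for covariance segmentation, or for simultaneous segmentation of mean and variance.
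\end{abstract}

\section{Introduction}
A variance that changes with time can be estimated by penalizing the Gaussian likelihood, parametrized by the inverse variance. It can also be fitted to the squared data by penalized least squares, for which more algorithms and more theory are available. Wahlberg, Rojas and Annergren \cite[Theorem 1]{WRA} showed that the two problems have the same optimality conditions when the data are scalar and the penalty is the total variation. They pointed out obstacles in two further cases: vector-valued data, and a mean that changes as well. The matrix case is also left aside in \cite{RW}.

The scalar result belongs to a wider theory. D\"umbgen and Kovac \cite[Section 3.2]{DK} obtained the corresponding reduction for one-parameter exponential families. Total variation can be replaced by the Lov\'asz extension of any submodular function, see \cite{Fuj,CD,Bach}. The strongest converses that we know of are in \cite[Proposition 2.5]{KSS} and \cite{SU}. They say that a compact convex set, each translate of which has a common minimizer for all symmetric separable convex costs, is a submodular base polyhedron. In terms of estimation, they concern scalar data and a convex, positively homogeneous penalty that serves for all losses at once. For matrices, the closest result concerns constraints: models that are linear in both the covariance and its inverse are described by Jordan algebras, \cite{Jen}.

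Here we fix the Gaussian likelihood and find every penalty for which the equivalence holds. The dimension is arbitrary, the two problems may use different penalties, and neither convexity nor homogeneity is assumed. Some ingredients come from elsewhere. The level set integrals in the answer are known as levelable functions, \cite{DS}, and as level dependent Choquet integrals, \cite{GMG}. Our basic equation has the form of the relation between an entropy and its flux in a system of conservation laws, where cross-differentiation is the standard tool, \cite{FL}. The distinction between $n=2$ and $n\ge3$ comes from Gleason's theorem, \cite{Gle}, which was used to characterize the Wishart distribution in \cite{Kol}.

Section \ref{sec:prob} defines the equivalence. Section \ref{sec:var} treats scalar data, and Section \ref{sec:cov} contains the main result. An exactly solvable matrix filter is given in Section \ref{sec:ex}. Section \ref{sec:ext} deals with unknown means and with rank-one data, and Section \ref{sec:con} sums up.

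\section{Problem Statement}
\label{sec:prob}
Let $y_t\sim\mathcal N(0,\Sigma_t)$, $t=1,\dots,N$, be independent vectors in $\mathbb R^n$. The data are $S_t=y_ty_t^T$, or an average of such matrices if there are several measurements at each time. We identify a sequence $X=(X_1,\dots,X_N)$ with a block diagonal matrix and put $\langle X,Y\rangle=\sum_t\Tr(X_tY_t)$. Let $\Omega$ be the set of positive definite sequences. With
\[
\theta(s)=-\frac1{2s},
\]
the canonical parameter is $H=\theta(\Sigma)=-\frac12\Sigma^{-1}$. Given $\lambda>0$ and real-valued, locally Lipschitz penalties $P$ and $Q$, we compare
\begin{align}
\underset{H\in-\Omega}{\text{minimize}}\quad&-\tfrac12\ln\det(-H)-\langle S,H\rangle+\lambda P(H),\label{ML}\\
\underset{\Sigma\in\Omega}{\text{minimize}}\quad&\tfrac12\|S-\Sigma\|_F^2+\lambda Q(\Sigma).\label{LS}
\end{align}
All finite convex penalties are included. The gradient of $-\frac12\ln\det(-H)$ is $\Sigma$, so the optimality conditions are
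\[
S-\Sigma\in\lambda\,\partial P(\theta(\Sigma))\qquad\text{and}\qquad S-\Sigma\in\lambda\,\partial Q(\Sigma).
\]
Here $\partial$ is the Clarke sub-differential, which is the usual one for convex functions. We call $P$ and $Q$ \emph{matched} if
\begin{equation}
\nabla P(\theta(\Sigma))=\nabla Q(\Sigma)\quad\text{for almost every }\Sigma\in\Omega.\label{match}
\end{equation}

\begin{lemma}\label{lem:match}
Matched penalties satisfy $\partial P(\theta(\Sigma))=\partial Q(\Sigma)$ for every $\Sigma\in\Omega$. Conversely, let one of $P$, $Q$ be convex. They are matched if this identity holds, and also if $\theta$ maps the minimizers of \eqref{LS} onto those of \eqref{ML} for all $S\in\Omega$ and $\lambda>0$.
\end{lemma}
\begin{proof}
The Clarke sub-differential is the convex hull of the limits of gradients taken outside any given null set, \cite[Theorem 2.5.1]{Cla}. Since $\theta$ is a diffeomorphism, the first claim follows.

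Let $Q$ be convex, and let $\Sigma$ be a point where both gradients in \eqref{match} exist. If the sub-differentials agree, then $\nabla P(\theta(\Sigma))\in\partial Q(\Sigma)=\{\nabla Q(\Sigma)\}$. If the minimizers correspond, choose $\lambda$ so small that $S=\Sigma+\lambda\nabla Q(\Sigma)\in\Omega$. Then $\Sigma$ solves \eqref{LS}, so $\theta(\Sigma)$ solves \eqref{ML} and $\lambda\nabla P(\theta(\Sigma))=S-\Sigma$. For convex $P$, exchange the roles of the two problems.
\end{proof}

\section{Variance Estimation}
\label{sec:var}
We begin with a vector of variances $x\in(0,\infty)^V$, where $V$ is a finite set. For $u(x)=Q(x)$ and $v(x)=P(\theta(x))$, condition \eqref{match} reads
\begin{equation}
\partial_iv=\theta'(x_i)\,\partial_iu\quad\text{a.e.},\qquad i\in V.\label{scal}
\end{equation}

A \emph{level family} $F$ consists of set functions $F_s:2^V\to\mathbb R$, $s>0$, with $F_s(\emptyset)=0$, that are measurable and locally bounded in $s$. Write $\{x>s\}=\{i:x_i>s\}$, let $\mathbf 1$ be the vector of ones, and define
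\begin{align*}
q_F(x)&=\int_0^\infty\big[F_s(\{x>s\})-F_s(\{\mathbf 1>s\})\big]\,ds,\\
p_F(\theta(x))&=\int_0^\infty\big[F_s(\{x>s\})-F_s(\{\mathbf 1>s\})\big]\,\theta'(s)\,ds.
\end{align*}
The integrands have compact support in $(0,\infty)$. If $F_s(A)$ counts the pairs $\{t-1,t\}$ with exactly one element in $A$, then both $q_F$ and $p_F$ are the total variation. This is the case treated in \cite{WRA}.

For $i\notin A$ put $g_{i,A}(s)=F_s(A\cup\{i\})-F_s(A)$. Given an ordering $\pi$ of $V$, let $A_i$ be the set of indices that precede $i$. The \emph{chamber} $\Cp$ is the open convex set of positive vectors that decrease strictly along $\pi$. On its closure in $(0,\infty)^V$ every level set is an initial segment of $\pi$, and therefore
\begin{equation}
q_F(x)=\sum_i\int_1^{x_i}g_{i,A_i}(s)\,ds,\qquad
p_F(\theta(x))=\sum_i\int_1^{x_i}g_{i,A_i}(s)\theta'(s)\,ds.\label{cham}
\end{equation}

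\begin{proposition}\label{prop:scal}
Locally Lipschitz functions $u,v$ satisfy \eqref{scal} if and only if, up to additive constants, $u=q_F$ and $v=p_F\circ\theta$ for a level family $F$. The function $u$ determines $F_s$ for almost every $s$.
\end{proposition}
\begin{proof}
Sufficiency and uniqueness follow from \eqref{cham}. Assume \eqref{scal}. For $i\ne j$, equality of the mixed derivatives of $v$ gives
\[
\big(\theta'(x_i)-\theta'(x_j)\big)\,\partial_i\partial_ju=0
\]
in the sense of distributions. The first factor has no zeros in $\Cp$. As $\Cp$ is convex, $\partial_iu$ is there a function $g_i^\pi(x_i)$ of $x_i$ alone, locally bounded on $(0,\infty)$. By continuity,
\[
u(x)=u(\mathbf 1)+\sum_i\int_1^{x_i}g_i^\pi(s)\,ds
\]
on the closure of $\Cp$. Let $\pi'$ arise from $\pi$ by exchanging two neighbours $i,j$. The two formulas for $u$ agree on the common face $x_i=x_j$. Differentiating along this face shows that, almost everywhere on $(0,\infty)$,
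\[
g_k^\pi=g_k^{\pi'}\quad(k\ne i,j),\qquad g_i^\pi+g_j^\pi=g_i^{\pi'}+g_j^{\pi'}.
\]
Any two orderings with initial segment $A$ are connected by such exchanges within $A$ and within its complement. Hence $F_s(A)=\sum_{i\in A}g_i^\pi(s)$ is, for almost every $s$, the same for all these orderings. By \eqref{cham}, $u=u(\mathbf 1)+q_F$, and then $v-p_F\circ\theta$ has zero gradient.
\end{proof}

To discuss convexity, put $\kappa_{ij,A}=g_{i,A}-g_{i,A\cup\{j\}}=g_{j,A}-g_{j,A\cup\{i\}}$ for distinct $i,j\notin A$, and consider the condition
\begin{equation}
\text{every $\kappa_{ij,A}$ is non-negative, and every $g_{i,A}$ is non-decreasing in $s$.}\tag{C}
\end{equation}
Its first half says that each $F_s$ is submodular. The next proof adapts the greedy argument of Edmonds and Lov\'asz, see \cite{Bach}.

\begin{lemma}\label{lem:conv}
Under {\rm (C)}, both $q_F$ and $p_F$ are convex.
\end{lemma}
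\begin{proof}
Let $x$ be in the closure of $\Cp$ and put $G_i=g_{i,A_i}(x_i)$. Take any $x'$ and $s$, and let $A=\{x>s\}$, $B=\{x'>s\}$ and $b_i=g_{i,A_i}(s)$. Then $\sum_Ab_i=F_s(A)$, and submodularity gives $\sum_Bb_i\le\sum_Bg_{i,A_i\cap B}(s)=F_s(B)$. Moreover $G_i\ge b_i$ on $A$ and $G_i\le b_i$ outside $A$. Thus
\[
\sum_BG_i-\sum_AG_i\le\sum_Bb_i-\sum_Ab_i\le F_s(B)-F_s(A).
\]
Integrating against $ds$ and against $\theta'(s)ds$ shows that $G$ is a sub-gradient of $q_F$ at $x$ and of $p_F$ at $\theta(x)$. A function with a sub-gradient at every point is convex.
\end{proof}

For instance, take $F_s(A)=2s$ for all $A\ne\emptyset$. Then the likelihood penalty $\ln\max_t\sigma_t^2$ is matched with the least squares penalty $\max_t\sigma_t^4$. Each is convex in its own parameter, and neither is a Lov\'asz extension.

\section{Covariance Estimation}
\label{sec:cov}
Now let $V=\{1,\dots,N\}\times\{1,\dots,n\}$, with blocks $V_t=\{t\}\times\{1,\dots,n\}$. Let $x(\Sigma)\in\mathbb R^V$ list the eigenvalues of each $\Sigma_t$ in decreasing order. A level family is \emph{symmetric} if $F_s(A)$ depends on $A$ only through the numbers $|A\cap V_t|$. The traceless part of a matrix is $X^\circ=X-(\Tr X/n)I$. Our main result is the following.

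\begin{theorem}\label{thm:main}
Locally Lipschitz penalties $P$ and $Q$ are matched if and only if, up to additive constants,
\begin{equation}
P(H)=p_F(x(H))+\sum_{t=1}^Na_t(H_t^\circ),\qquad
Q(\Sigma)=q_F(x(\Sigma))+\sum_{t=1}^Na_t(\Sigma_t^\circ),\label{rep}
\end{equation}
where $F$ is a symmetric level family and the $a_t$ are functions on the traceless symmetric matrices that are
\begin{itemize}
\item zero, if $n=1$;
\item Lipschitz and positively homogeneous of degree one, if $n=2$;
\item linear, if $n\ge3$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $K=SO(n)^N$. For $x\in(0,\infty)^V$ and $U\in K$ put
\[
\Sigma=U\diag(x)U^T,\qquad u(x,U)=Q(\Sigma),\qquad v(x,U)=P(\theta(\Sigma)).
\]
Write $E_{ij}=e_ie_j^T$. For distinct $i,j$ in one block, let $R_{ij}$ denote differentiation along $r\mapsto U\exp(r(E_{ij}-E_{ji}))$ at $r=0$. These vector fields span the tangent spaces of $K$ and commute with every $\partial_k=\partial/\partial x_k$. We have
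\[
\partial_i\Sigma=UE_{ii}U^T,\qquad R_{ij}\Sigma=(x_j-x_i)\,U(E_{ij}+E_{ji})U^T.
\]
So $(x,U)\mapsto\Sigma$ is a local diffeomorphism on each $\Cp\times K$, and the images cover $\Omega$ up to a null set. The same computation applies to $\theta(\Sigma)=U\diag(\theta(x))U^T$. Consequently, \eqref{match} holds if and only if, almost everywhere,
\begin{equation}
\partial_kv=\theta'(x_k)\partial_ku,\qquad R_{ij}u=(x_j-x_i)\gamma_{ij},\qquad R_{ij}v=(\theta(x_j)-\theta(x_i))\gamma_{ij}\label{sys}
\end{equation}
for some locally bounded functions $\gamma_{ij}(x,U)$.

\emph{Sufficiency.} The first terms in \eqref{rep} are locally Lipschitz and satisfy \eqref{sys} with $\gamma_{ij}=0$, by Proposition \ref{prop:scal}. A linear $a_t$ has a constant gradient. For $n=2$ we have $H_t^\circ=\Sigma_t^\circ/(2\det\Sigma_t)$, and the gradient of a positively homogeneous function is constant along rays. Hence each pair of terms in \eqref{rep} is matched.

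\emph{Necessity.} The case $n=1$ is Proposition \ref{prop:scal}, so let $n\ge2$. We use five steps.

\emph{Step 1: on $\Cp\times K$, $\gamma_{ij}$ does not depend on $x$.} In the sense of distributions,
$\partial_kR_{ij}v=R_{ij}\partial_kv=\theta'(x_k)\partial_kR_{ij}u$.
Insert \eqref{sys}. The terms in which $\gamma_{ij}$ is not differentiated cancel, which leaves
\begin{equation}
\big[\theta(x_j)-\theta(x_i)-\theta'(x_k)(x_j-x_i)\big]\,\partial_k\gamma_{ij}=0.\label{cross}
\end{equation}
For $k\in\{i,j\}$ the bracket has no zeros, since $\theta$ is strictly concave. Thus $\partial_i\gamma_{ij}=\partial_j\gamma_{ij}=0$. For any other $k$, apply $\partial_i$ to \eqref{cross}. The result is $[\theta'(x_k)-\theta'(x_i)]\partial_k\gamma_{ij}=0$, so $\partial_k\gamma_{ij}=0$ as well.

\emph{Step 2: the dependence on $U$ is linear in $x$.} For a test function $\chi$ on $\Cp$, the Lipschitz function
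\[
\phi_\chi(U)=\int\chi(x)\,[u(x,U)-u(x,I)]\,dx
\]
satisfies $\phi_\chi(I)=0$ and $R_{ij}\phi_\chi=\gamma_{ij}\int\chi(x)(x_j-x_i)\,dx$. Since $K$ is connected, $\phi_\chi=0$ whenever $\int\chi x_l\,dx=0$ for all $l$. Choose $\chi_k$ with $\int\chi_kx_l\,dx=\delta_{kl}$ and put $\phi_k=\phi_{\chi_k}$. It follows that, on $\Cp\times K$,
\begin{equation}
u(x,U)-u(x,I)=\sum_{k\in V}x_k\phi_k(U),\qquad R_{ij}\phi_k=(\delta_{jk}-\delta_{ik})\gamma_{ij}.\label{lin}
\end{equation}
Every $R_{ij}$ annihilates the sum of the $\phi_k$ over a block, so
\begin{equation}
\sum_{k\in V_t}\phi_k=0,\qquad t=1,\dots,N.\label{zero}
\end{equation}

\emph{Step 3: comparison of chambers.} Consider the chambers in which $x$ decreases within each block. They are connected by exchanges of neighbours $i,j$ from different blocks. For two chambers related in this way, and for fixed $U$, the linear forms in \eqref{lin} agree on the common face, which spans the hyperplane $x_i=x_j$. Their coefficient vectors therefore differ by a multiple of $e_i-e_j$. By \eqref{zero} this multiple is zero. So the same functions $\phi_k$ serve in all these chambers and, by continuity, in their closures. Every $\Sigma\in\Omega$ is represented by a point of these closures.

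\emph{Step 4: the form of $\phi_k$.} The fields $R_{ij}$ with $k\notin\{i,j\}$ annihilate $\phi_k$, and they generate the connected subgroup of $K$ that fixes $e_k$. Hence $\phi_k(U)=f_k(Ue_k)$ for a Lipschitz function $f_k$ on the unit sphere of $\mathbb R^n$. Changing the signs of two columns in a block of $U$ does not change $u$, so $f_k$ is even. Fix $t$ and label the elements of $V_t$ by $1,\dots,n$. By \eqref{zero} and evenness,
\begin{equation}
f_1(w_1)+\dots+f_n(w_n)=0\quad\text{for every orthonormal basis }w_1,\dots,w_n.\label{frame}
\end{equation}

If $n=2$, block $t$ contributes $(x_1-x_2)f_1(w_1)$ to the sum in \eqref{lin}, where $w_1$ is the leading eigenvector of $\Sigma_t$. The matrix $\Sigma_t^\circ$ has the same leading eigenvector and the eigenvalues $\pm(x_1-x_2)/2$. The contribution is thus a positively homogeneous Lipschitz function $a_t(\Sigma_t^\circ)$.

If $n\ge3$, exchange $w_1$ and $w_k$ in \eqref{frame}. This shows that $f_k-f_1$ takes equal values at orthogonal unit vectors. Any two unit vectors have a common orthogonal one, so $f_k-f_1$ is constant. Hence $f_1$ has the same sum over all orthonormal bases. Gleason's theorem \cite{Gle} states that a non-negative function with this property on the unit sphere of $\mathbb R^n$, $n\ge3$, is the restriction of a quadratic form. Applied to $f_1$ plus a constant, it gives $f_1(w)=w^TC_tw$. Block $t$ therefore contributes $a_t(\Sigma_t^\circ):=\Tr(C_t\Sigma_t^\circ)$ plus a function of $x$ alone.

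\emph{Step 5: reduction to the scalar case.} Subtract the terms $a_t$ from $P$ and $Q$. By the sufficiency part, the new pair is matched. By Steps 3 and 4, the new $Q$ depends only on the eigenvalues of the blocks. So $u$ is independent of $U$, all $\gamma_{ij}$ vanish, and $v$ is independent of $U$ too. Proposition \ref{prop:scal} now provides $F$. Since $u$ is invariant under permutations within blocks, the uniqueness in that proposition allows us to take $F$ symmetric.
\end{proof}

The map $\theta$ does not preserve convexity in general. For matched penalties, however, convexity of one implies convexity of the other.

\begin{theorem}\label{thm:conv}
For matched penalties the following are equivalent: (i) $Q$ is convex; (ii) $P$ is convex; (iii) the representation \eqref{rep} can be chosen so that $F$ satisfies {\rm (C)} and every $a_t$ is convex. In this case $\theta$ maps the minimizers of \eqref{LS} onto those of \eqref{ML}, for all $S$ and $\lambda$.
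\end{theorem}
\begin{proof}
Assume (iii). We argue as in Davis's theorem on spectral functions, \cite{Dav}. By Schur's theorem, the diagonal of a symmetric matrix is a convex combination of permutations of its eigenvalues. Lemma \ref{lem:conv} and symmetry then show that $q_F(x(\Sigma))$ is the maximum over $U\in K$ of $q_F$ evaluated at the diagonal of $U^T\Sigma U$. This is a maximum of convex functions of $\Sigma$. The same holds for $p_F$, so (i) and (ii) follow. The statement on minimizers then follows from Lemma \ref{lem:match}.

Assume (i) and restrict $Q$ to diagonal matrices. The terms $a_t$ are linear on each chamber. By \eqref{cham}, each $g_{i,A}$ therefore agrees almost everywhere with a non-decreasing, right-continuous function. We change $F$ on a null set so that it agrees everywhere. It now suffices to check $\kappa_{ij,A}(s)\ge0$ at points $s$ where all these functions are continuous.

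Take such an $s$, and take $x$ with $x_i=x_j=s$ whose other entries are distinct, larger than $s$ on $A$ and smaller than $s$ elsewhere. By \eqref{cham}, the slope of $r\mapsto q_F(x+r(e_i-e_j))$ jumps by $2\kappa_{ij,A}(s)$ at $r=0$. The terms $a_t$ are affine near $r=0$, unless $n=2$ and $\{i,j\}$ is a block. Apart from that case, convexity gives $\kappa_{ij,A}(s)\ge0$.

Now let $n=2$ and $\{i,j\}=V_t$. Let $X$ be traceless with eigenvalues $\pm\rho(X)$, where $\rho(X)\ge0$. By symmetry of $F$, the one-sided derivative of $Q$ at $\diag(x)$, in the direction $X$ in block $t$, is
\[
a_t(X)+\kappa_{ij,A}(s)\rho(X).
\]
This is convex in $X$. Let $\kappa_t$ be the infimum of $\kappa_{ij,A}(s)$ over $A$ and over the continuity points $s$. It is finite, because $a_t(X)+a_t(-X)+2\kappa_{ij,A}(s)\rho(X)\ge0$. The function $a_t+\kappa_t\rho$ is a limit of convex functions and so is convex. Make the replacements
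\begin{equation}
a_t\ \to\ a_t+\kappa_t\rho,\qquad F_s(A)\ \to\ F_s(A)-\tfrac12\kappa_t\,1\{|A\cap V_t|=1\}.\label{shift}
\end{equation}
They leave $P$ and $Q$ unchanged. They change each $g_{k,A}$ by a constant, lower $\kappa_{ij,A}$ by $\kappa_t$ for this pair $i,j$, and do not affect $\kappa$ for other pairs. Doing this for every $t$ yields (iii).

Finally, the partial derivatives of $p_F$ on the image of a chamber are $g_{i,A_i}\circ\theta^{-1}$, and $\theta$ is increasing. The same argument therefore derives (iii) from (ii).
\end{proof}

These proofs work for any smooth $\theta$ on $(0,\infty)$ whose derivative is positive and strictly monotone. For example, $n=1$ and $\theta=\ln$ give the corresponding classification for Poisson data.

We can now answer the multi-variate question of \cite{WRA}. A \emph{segmentation penalty} is one that is non-negative and vanishes on all constant sequences.

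\begin{corollary}\label{cor:seg}
Let $n\ge2$, let $P$ and $Q$ be matched, and let one of them be a segmentation penalty. Then it depends only on the eigenvalues of the blocks. If it is convex, it is identically zero.
\end{corollary}
\begin{proof}
We treat $Q$; the proof for $P$ is the same. In the constant sequence $(X,\dots,X)$, replace entry $t$ by $OXO^T$, with $O$ orthogonal. By \eqref{rep}, $a_t(OX^\circ O^T)\ge a_t(X^\circ)$. Exchanging the two matrices gives equality, which proves the first claim. In particular, $a_t=0$ if $n\ge3$, and $a_t$ is a multiple of $\rho$ if $n=2$.

If $Q$ is convex, use the representation in Theorem \ref{thm:conv}(iii). Any multiple of $\rho$ is then non-negative and can be moved into $F$ by reversing \eqref{shift}, which preserves (C). So we may assume $a_t=0$. Since $Q(sI)=0$ for all $s$, we have $Q(\Sigma)=q_F(x(\Sigma))$ and $F_s(V)=0$. For every ordering, $F_s(V)=\sum_ig_{i,A_i}(s)$ is a sum of non-decreasing functions. Each of them must be constant, so $F_s=F$ is independent of $s$.

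Now $F(A)=q_F(\mathbf 1+\mathbf 1_A)\ge0$, where $\mathbf 1_A$ is the indicator vector of $A$. Equality holds when $A$ has exactly one element in each block. The zero sets of a non-negative submodular function are closed under intersections and unions. As $n\ge2$, every singleton is the intersection of two sets of this kind. Hence $F=0$.
\end{proof}

The argument with $F_s(V)=0$ also applies when $n=1$. It shows that a convex penalty that depends only on differences, and has a matched partner, is affine on each chamber. This excludes squared differences, and it excludes the $l_1$ trend filtering penalty of \cite{KKBG}.

\section{Example}
\label{sec:ex}
Corollary \ref{cor:seg} leaves room for non-convex matrix filters that act on the eigenvalues. The symmetric family $F_s(A)=\sum_{t=2}^N\big||A\cap V_t|-|A\cap V_{t-1}|\big|$ gives, for both $P$ and $Q$, the penalty
\begin{equation}
X\mapsto\sum_{t=2}^N\sum_{k=1}^n|x_{t,k}(X)-x_{t-1,k}(X)|.\label{eig}
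\end{equation}
For $n=1$ this is the total variation. For $n\ge2$ it promotes a piecewise constant spectrum and lets the principal axes move freely. Here the global minimizers correspond, despite the lack of convexity. Recall that the $l_1$ mean filter maps $z\in\mathbb R^N$ to the minimizer of $\frac12\sum_t(z_t-m_t)^2+\lambda\sum_{t\ge2}|m_t-m_{t-1}|$.

\begin{proposition}
Let $S\in\Omega$, and let $(\hat x_{t,k})_t$ be the output of the $l_1$ mean filter for the input $(x_{t,k}(S))_t$, $k=1,\dots,n$. With the penalty \eqref{eig}, the minimizers of \eqref{LS} are exactly the matrices $U\diag(\hat x)U^T$, where $U$ is block diagonal and orthogonal with $S=U\diag(x(S))U^T$. The minimizers of \eqref{ML} are their images under $\theta$.
\end{proposition}
\begin{proof}
The mean filter preserves order. Indeed, if $z\ge z'$ have outputs $m,m'$, then replacing $(m,m')$ by $(\max(m,m'),\min(m,m'))$ does not increase the sum of the two costs, so $m\ge m'$ by uniqueness. The filter also fixes constant sequences. Hence $\hat x_{t,1}\ge\dots\ge\hat x_{t,n}>0$.

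Fan's inequality states that $\Tr(S_tX_t)\le\sum_kx_{t,k}(S)x_{t,k}(X)$, with equality exactly when one orthogonal matrix diagonalizes both with their eigenvalues in decreasing order, \cite[Theorem 1.2.1]{BL}. It bounds each of the two costs from below by a sum of $n$ scalar costs, one for each $k$. These sums are strictly convex in the eigenvalues. Their minimizers are $\hat x$ for \eqref{LS} and, by the scalar equivalence, $\theta(\hat x)$ for \eqref{ML}. Both vectors are correctly ordered, so the minimal values are attained exactly by the stated matrices.
\end{proof}

\section{Two Extensions}
\label{sec:ext}
\subsection{Unknown Means and Weighted Fitting}
One may hope to recover the equivalence by weighting the least squares cost. We consider two models. In the first, $y_t\sim\mathcal N(m_t,\Sigma_t)$ with $n\ge1$, the statistic is $T(y)=(y,yy^T)$ and the canonical parameter is $\xi=(\Sigma^{-1}m,-\frac12\Sigma^{-1})$. In the second, the mean is zero, $n\ge2$, $T(y)=yy^T$ and $\xi=-\frac12\Sigma^{-1}$. In both, $\xi$ ranges over an open convex set $\Theta$ of dimension $d\ge2$. The moment map $z(\xi)=\mathrm E\,T$ has the Jacobian $J(\xi)=\operatorname{Cov}T$, which is positive definite and rational in $\xi$.

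Let $W$ be any positive definite $d\times d$ matrix, and consider the cost
\[
\tfrac12\sum_t(T(y_t)-z_t)^TW(T(y_t)-z_t)+\lambda Q(z_1,\dots,z_N).
\]
Comparing its optimality conditions with those of the likelihood penalized by $\lambda P(\xi_1,\dots,\xi_N)$, we see that \eqref{match} becomes
\begin{equation}
\nabla_tQ(z(\xi_1),\dots,z(\xi_N))=W\nabla_tP(\xi_1,\dots,\xi_N)\quad\text{a.e.},\qquad t=1,\dots,N.\label{wm}
\end{equation}

\begin{theorem}\label{thm:w}
In either model, let $P$ and $Q$ be locally Lipschitz and satisfy \eqref{wm}. If $P$ depends only on the differences $\xi_t-\xi_{t-1}$, then $P$ is affine.
\end{theorem}
\begin{proof}
Fix $r\ne t$, and let $M=\partial^2P/\partial\xi_r\partial\xi_t^T$, a $d\times d$ matrix of distributions. By \eqref{wm}, the gradient of $Q(z(\xi_1),\dots,z(\xi_N))$ with respect to $\xi_t$ is $J(\xi_t)W\nabla_tP$. Equality of mixed derivatives gives $J(\xi_r)WM=MWJ(\xi_t)$. Since $M$ is invariant under a common shift of all parameters, near any given point we have
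\begin{equation}
J(\xi_r+c)WM=MWJ(\xi_t+c)\quad\text{for all small }c.\label{int}
\end{equation}
We claim that, at a fixed point with $\xi_r\ne\xi_t$, the only numerical matrix $M$ satisfying \eqref{int} is zero.

First, for $\alpha\ne0$ the vectors $J(\xi_t+c)\alpha$ span $\mathbb R^d$. Otherwise two non-zero polynomials $a^Ty+y^TAy$ and $b^Ty+y^TBy$ would be uncorrelated for an open set of parameters. Their covariance
\[
(a+2Am)^T\Sigma(b+2Bm)+2\Tr(A\Sigma B\Sigma)
\]
would then vanish identically. Put $\Sigma=ww^T$ and separate the degrees in $w$. This gives
\[
w^T(a+2Am)\cdot w^T(b+2Bm)\equiv0,\qquad w^TAw\cdot w^TBw\equiv0.
\]
One of the two polynomials must then be zero, by the first identity in the first model and by the second identity in the second model, where $a=b=0$. This is a contradiction. By \eqref{int}, $M\alpha=0$ with $\alpha\ne0$ therefore implies $M=0$.

It remains to exclude an invertible $M$. In that case \eqref{int} gives $\tau(\xi_r+c)=\tau(\xi_t+c)$, where $\tau=\Tr(WJ)$. The rational function $h\mapsto\tau(\xi_t+h(\xi_r-\xi_t))$ then has period one, so it is constant. On the other hand, $\tau$ is at least a positive multiple of
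\[
\operatorname{Var}(y^Ty)=2\Tr\Sigma^2+4m^T\Sigma m,
\]
and this is unbounded on the part of the line that lies in $\Theta$. Indeed, if the matrix part of $\xi_r-\xi_t$ is non-zero, the line reaches the boundary of $\Theta$, where $\|\Sigma\|\to\infty$. If not, $\Sigma$ is fixed and $m$ is unbounded. This proves the claim.

Finitely many values of $c$ thus make \eqref{int} an injective linear system for $M$. Its coefficient matrix has a smooth left inverse near the given point. Hence the distribution $M$ vanishes outside the subspace $\xi_r=\xi_t$, which has codimension $d$. Its action on a test function is therefore unchanged if we cut the test function off smoothly at distance $\varepsilon$ from this subspace. Since $M$ is a first derivative of a locally bounded function, this action is $O(\varepsilon^{d-1})$. As $d\ge2$, we get $M=0$.

Finally, shift invariance gives $\sum_t\nabla_tP=0$. The diagonal blocks of the Hessian of $P$ therefore vanish too.
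\end{proof}

In particular, the simultaneous mean and variance filter, problem (1) in \cite{WRA}, has no counterpart of the form \eqref{wm} for any $W$ and $Q$, unless its penalty is zero.

\subsection{One Measurement at Each Time}
Lemma \ref{lem:match} tests the minimizers on positive definite data, whereas $S_t=y_ty_t^T$ has rank one. For penalties built from norms, the equivalence also fails on this smaller set of data.

\begin{corollary}
Let $n\ge2$, $P(H)=\sum_{t\ge2}\|H_t-H_{t-1}\|_{(1)}$ and $Q(\Sigma)=\sum_{t\ge2}\|\Sigma_t-\Sigma_{t-1}\|_{(2)}$, for any two norms. Then there are $N$, $\lambda$ and $y_1,\dots,y_N$ such that \eqref{ML}, with $S_t=y_ty_t^T$, has a unique minimizer $H$, and $\theta^{-1}(H)$ does not solve \eqref{LS}.
\end{corollary}
\begin{proof}
Drop the constraint $\Sigma\in\Omega$ in \eqref{LS}. The resulting problem has a unique minimizer, and any solution of \eqref{LS} equals it, since $\Omega$ is open. For $N=2$ and positive definite data, \eqref{ML} also has a unique minimizer. By Corollary \ref{cor:seg} and Lemma \ref{lem:match}, there are positive definite $\bar S^{(1)},\bar S^{(2)}$ and $\bar\lambda>0$ for which these two minimizers do not correspond.

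Write each $\bar S^{(j)}$ as an average of $n$ matrices of the form $yy^T$. Let $L$ be a multiple of $n$, $N=2L$ and $\lambda=L\bar\lambda$. On half $j$ of the record, let $y_t$ run cyclically through the $n$ vectors belonging to $\bar S^{(j)}$, and put $\bar S_t=\bar S^{(j)}$.

Up to a constant, each of the two costs has the form
\[
\Phi(X)=\sum_t[\psi(X_t)-\Tr(S_tX_t)]+\lambda\TV(X),\qquad\TV(X)=\sum_{t\ge2}\|X_t-X_{t-1}\|,
\]
with $\psi$ strictly convex. Let $(X^{(1)},X^{(2)})$ be its two-sample solution, and put $X_t^*=X^{(j)}$ on half $j$. There is a sub-gradient $G$ of the norm at $X^{(2)}-X^{(1)}$ with
\[
\nabla\psi(X^{(1)})-\bar S^{(1)}=\bar\lambda G=\bar S^{(2)}-\nabla\psi(X^{(2)}).
\]
Let $D=\sum_tD_t$, where $D_t=\psi(X_t)-\psi(X_t^*)-\Tr[\nabla\psi(X_t^*)(X_t-X_t^*)]$. Let $\Delta$ be the average of $X_t$ over the second half minus its average over the first, so that $\Tr(G\Delta)\le\|\Delta\|\le\TV(X)$. The partial sums of $\bar S_t-S_t$ are bounded independently of $L$ and vanish at $t=L$ and $t=2L$. Summation by parts gives $|\langle\bar S-S,X\rangle|\le c\TV(X)$, with $c$ independent of $L$, and $\langle\bar S-S,X^*\rangle=0$. Hence, for $\lambda\ge c$,
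\[
\Phi(X)-\Phi(X^*)=D-\lambda\Tr(G\Delta)+\lambda\TV(X)+\langle\bar S-S,X\rangle\ \ge\ D-c\|\Delta\|.
\]
Each $D_t$ is convex and is positive except at $X_t^*$. So for every $\varepsilon\in(0,1)$ there is $\beta$ with $\|X_t-X_t^*\|\le\varepsilon+\beta D_t$, and thus
\begin{equation}
\frac1L\sum_t\|X_t-X_t^*\|\le2\varepsilon+\frac{\beta D}{L}.\label{avg}
\end{equation}
Also, $\|\Delta\|$ is at most $\|X^{(2)}-X^{(1)}\|$ plus the left side of \eqref{avg}. For large $L$ we conclude that $\Phi(X)-\Phi(X^*)\ge D/2-c'$, with $c'$ independent of $L$. The sub-level sets of $D$ are compact, so $\Phi$ has a unique minimizer, and $D\le2c'$ there. Since $\varepsilon$ is arbitrary, the left side of \eqref{avg} at the minimizer tends to zero as $L\to\infty$.

Both estimates are therefore close to their two-sample values at all but a vanishing fraction of the times. Those values do not correspond under $\theta$, so for large $L$ the estimates do not correspond either.
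\end{proof}

\section{Conclusions}
\label{sec:con}
We have determined all locally Lipschitz penalties for which Gaussian likelihood filtering and least squares covariance fitting are matched, and we have identified the convex ones. The theorem of \cite{WRA} corresponds to $n=1$ and one particular set function. For convex penalties, and for the eigenvalue filter, the equivalence extends to global minimizers; for other non-convex penalties it is a statement about stationary points. Convex segmentation of covariance matrices, and the simultaneous mean and variance filter, admit no such reduction, so solvers that work on the likelihood itself, such as \cite{WBAW}, are needed there. Penalties that take the value $+\infty$ have not been treated. A classification that includes them would have to contain the linear models of \cite{Jen}.

\end{document}
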